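\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\title{Optimal First-Order Rates for Game Stationarity in a High-Dimensional
Gaussian Model of Nonconvex--Nonconcave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

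\begin{abstract}
Polynomial guarantees for nonconvex--nonconcave minimax problems usually rest
on a PL, KL, Minty or inverse-Lipschitz condition. We determine the first-order
complexity of game stationarity in a random model where none of these is
assumed. The payoff is a known, well-conditioned quadratic game with symmetric
spectrum, plus a Gaussian field with squared-exponential covariance and
normalized strength $\sigma$. The dimension tends to infinity at fixed accuracy
$\epsilon$. With probability tending to one, an $\epsilon$-stationary point can
be found with $O(\log(1/\epsilon))$ gradient evaluations if $\sigma<1$, with
$O(\epsilon^{-1/2})$ if $\sigma=1$, and with $O(\epsilon^{-2/3})$ for every
$\sigma>1$. We prove matching lower bounds against all randomized first-order
algorithms, even those making any fixed number of parallel queries. For
$\sigma\ge1$ the lower bounds need a condition on the spectrum of the quadratic
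part. This condition holds for $\frac12\norm{x}^2-\frac12\norm{y}^2$ at every
$\sigma\ge1$, and for every admissible quadratic part once $\sigma$ is large.
\end{abstract}

\section{Introduction}

Adversarial training, generative modeling and robust decision making all lead
to problems of the form
\begin{equation}
  \min_{x\in\R^d}\max_{y\in\R^m}F(x,y),
  \label{eq:minimax}
\end{equation}
in which $F$ is neither convex in $x$ nor concave in $y$. Write $z=(x,y)$ and
$N=d+m$. The basic computational goal is a \emph{game-stationary point}, at
which $\nabla_xF$ and $\nabla_yF$ both vanish. We call $z$
\emph{$\epsilon$-stationary} if $\norm{\nabla F(z)}\le\epsilon$.

Even this goal is hard in the worst case. Under box constraints it is PPAD-hard
\cite{bc}, and at inverse-polynomial accuracy it requires $2^{N^{\Omega(1)}}$
queries \cite{bcch}; see \cite{dsz} for the earlier case of joint constraints.
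The hard instances are carefully engineered. They leave open the cost of solving
a problem whose nonconvexity is strong but unstructured.

\subsection{Literature review}

Most positive results restrict the geometry of $F$. PL and KL conditions force
the stationary points of the max-player to be maximizers
\cite{nouiehed,zheng}. Weak Minty conditions constrain the gradient field
relative to one solution \cite{ddj}. Our starting point is the paper of Dong,
Yao and Zhang \cite{dyz}, which needs neither. They obtain the rate
$\widetilde O(\epsilon^{-2})$ from a compact penalty sublevel set and a local
inverse-Lipschitz condition on $\nabla_yF$. That condition permits curvature of
either sign, and it holds when $\nabla^2_{yy}F$ is uniformly nonsingular at the
stationary points of the max-player. For large random Hessians this is a serious
restriction: once the randomness is strong enough, the eigenvalues fill an
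interval around zero.

A standard model of unstructured nonconvexity is a quadratic form plus an
isotropic Gaussian field. For a positive definite form, Fyodorov
\cite{fyodorov} and Ben Arous, Bourgade and McKenna \cite{bbm} located the
strength at which the expected number of critical points becomes exponential.
Their threshold is set by the negative second moment of the spectrum, as is
ours.

Algorithms for related spin glass models move by orthogonal increments
\cite{subag,montanari,ams}, sometimes after a fixed-point phase
\cite{bolthausen,sellke}. The closest work is that of Montanari and Subag
\cite{ms}, who approximately solve systems of independent Gaussian equations on
a sphere by such a two-phase method. Matching barriers for Lipschitz algorithms
are proved in \cite{hs,ms2}. These results identify the objective values that
can be approached in a bounded number of iterations. They do not give the
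optimal dependence of that number on the accuracy, and they do not treat games.
Average-case optimal methods for games are known in the bilinear setting
\cite{dps}, where the gradient is linear.

This suggests the following question:
\begin{center}
\emph{How many gradient evaluations does game stationarity cost on a random
nonconvex--nonconcave problem, once Hessian nondegeneracy is lost?}
\end{center}
We answer it up to constant factors for the Gaussian model below.

\subsection{Our contributions}

\paragraph{Summary of contributions.}
We study
\begin{equation}
  F(z)=\tfrac12\ip{z}{Az}+V(z),
  \qquad
  \E\,V(z)V(z')=\frac{\sigma^2}{N}\,e^{-\norm{z-z'}^2/2},
  \label{eq:model}
\end{equation}
where $V$ is a centered Gaussian field. The matrix $A$ is well conditioned, has
an asymptotically symmetric spectrum, and is normalized by
$N^{-1}\operatorname{tr}A^{-2}\to1$. Define
\begin{equation}
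  \mathsf T_\sigma(\epsilon):=
  \begin{cases}
    \log(1/\epsilon), & \sigma<1,\\
    \epsilon^{-1/2}, & \sigma=1,\\
    \epsilon^{-2/3}, & \sigma>1.
  \end{cases}
  \label{eq:rate}
\end{equation}
As $N\to\infty$, $O(\mathsf T_\sigma(\epsilon))$ gradient evaluations suffice
(Theorem~\ref{thm:upper}). Every algorithm needs
$\Omega(\mathsf T_\sigma(\epsilon))$ rounds of queries, provided that for
$\sigma\ge1$ the spectrum of $A$ satisfies Assumption~\ref{ass:gap}
(Theorem~\ref{thm:lower}). To our knowledge, these are the first matching
average-case bounds for nonquadratic nonconvex--nonconcave minimax problems.
For comparison, the worst-case rate for smooth convex--concave problems is
$\Theta(\epsilon^{-1})$ \cite{yr}.

\paragraph{Our method.}
The method raises the strength of $V$ gradually while taking orthogonal steps.
Each step cancels most of the residual created by the preceding one. What
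remains is removed by a feedback term, the change of the Hessian applied to the
accumulated residual. The feedback lets the steps shrink fast enough to reach
the optimal rate. The fixed-point phase and the orthogonal steps come from the
works cited above. The feedback exploits the same curvature term as Hessian
descent on a squared residual \cite{ms}.

\paragraph{Lower bounds.}
We split the output of an arbitrary algorithm into orthogonal layers, one for
each round. Stationarity then becomes a perturbed three-term recurrence. For
$\sigma\ge1$, this recurrence has an amplitude that can decrease only through
the perturbation, much like the Pr\"ufer amplitude of a Jacobi matrix. The
amplitude must vanish after the last round, and this forces a residual.

\paragraph{Beyond local regularity.}
For $A=\operatorname{diag}(I,-I)$ and $\sigma>1/\sqrt2$, the inverse-Lipschitz
inequality of \cite{dyz} has no dimension-free constant near the points that we
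compute (Proposition~\ref{prop:failure}).

\paragraph{Scope.}
The results are average-case and asymptotic: $\epsilon$ is fixed before
$N\to\infty$. The algorithms know $A$ and $\sigma$, and only queries to $F$ and
$\nabla F$ are counted. We do not treat other covariance kernels or asymmetric
spectra, and we do not claim that the computed points are local minimax points.

\section{Setup and the causal representation}

Norms are Euclidean or operator norms. The symbol $o(1)$ denotes a quantity that
tends to zero in probability as $N\to\infty$. Positive constants $c,C$ depend
only on $\nu$, $\Lambda$ and $\sigma$ below, unless stated otherwise.

\begin{assumption}[Quadratic part]\label{ass:A}
The matrices $A=A_N$ are deterministic and symmetric, with singular values in
$[1/\Lambda,\Lambda]$. Their empirical spectral distributions converge weakly to
a measure $\nu$ that is invariant under $s\mapsto-s$ and satisfies
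$\int s^{-2}\,\nu(ds)=1$.
\end{assumption}

\begin{assumption}[Disorder]\label{ass:V}
$F$ is given by \eqref{eq:model} with a fixed $\sigma>0$.
\end{assumption}

The normalization of $\nu$ and the unit length scale of $V$ can be arranged by
rescaling $F$ and $z$. Up to this rescaling, Assumption~\ref{ass:A} covers
$\frac12\norm x^2+\ip{x}{My}-\frac12\norm y^2$ for every bounded sequence of
square matrices $M$ with a limiting singular value distribution. The next
assumption is used only for the lower bounds with $\sigma\ge1$.

\begin{assumption}[No secondary gaps]\label{ass:gap}
For every nonzero $\xi$ in the convex hull of $\operatorname{supp}\nu$, we have
$\sigma^2\int(\xi-s)^{-2}\,\nu(ds)>1$. The integral may be infinite.
\end{assumption}

On the gap of $\nu$ around zero, the integral is even and strictly convex, with
value $1$ at $\xi=0$. Hence Assumption~\ref{ass:gap} holds for all $\sigma\ge1$
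if the law of $|s|$ is a point mass, or is supported on an interval with a
density bounded below. By Jensen's inequality it holds for every $\nu$ if
$\sigma>\sqrt2\Lambda$.

\begin{example}\label{ex:basic}
Let $d=m$ and $F(x,y)=\frac12\norm x^2-\frac12\norm y^2+V(x,y)$. Then $\nu$ is
uniform on $\{-1,1\}$, and both of our theorems apply for every $\sigma>0$. The
limiting spectra of $\nabla^2_{xx}F(0)$ and $\nabla^2_{yy}F(0)$ are semicircles
of radius $\sqrt2\sigma$ centered at $1$ and $-1$. Thus $F$ is nonconvex in $x$
and nonconcave in $y$ whenever $\sigma>1/\sqrt2$. This range meets all three
regimes in \eqref{eq:rate}.
\end{example}

We now describe $V$ on subspaces that an algorithm has explored. Let
$\{0\}=S_0\subseteq S_1\subseteq\dots\subseteq S_T$ be random subspaces of
$\R^N$, with $T$ and $\dim S_T$ bounded independently of $N$. Let $\cG_t$ be
generated by the values of $V$ and $\nabla V$ on $S_t$, together with a random
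seed independent of $V$. The chain is \emph{adapted} if $S_t$ is
$\cG_{t-1}$-measurable for each $t\ge1$. Let $\Pi_t$ be the projection onto
$S_t^\perp$, and put $\cL_t:=S_t\ominus S_{t-1}$.

Choose a $\cG_{t-1}$-measurable orthonormal basis of each $\cL_t$, and use these
bases, in order, as coordinates on $S_T$. With $\alpha$ ranging over
multi-indices, define
\[
  \Psi(z):=\sigma e^{-\norm z^2/2}
  \Bigl(\frac{z^\alpha}{\sqrt{\alpha!}}\Bigr)_\alpha\in\ell^2,
  \qquad\text{so that}\qquad
  \ip{\Psi(z)}{\Psi(z')}=\sigma^2e^{-\norm{z-z'}^2/2}.
\]
Let $\cF_t\subseteq\ell^2$ consist of the sequences supported on multi-indices
that involve only coordinates of $S_t$, and put $\cF_{-1}=\{0\}$. A family of
sequences is \emph{tame} if $|f_\alpha|\le K^{1+|\alpha|}/\sqrt{\alpha!}$ for a
fixed $K$. Values, derivatives and difference quotients of $\Psi$ on bounded
sets are tame, and so are their projections onto $\cF_t$.

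\begin{lemma}[Causal representation]\label{lem:causal}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:V} hold. For an adapted chain there
are random vectors $\Gamma_\alpha\in\R^N$ such that
$\Gamma f:=\sum_\alpha f_\alpha\Gamma_\alpha$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The restriction of $\Gamma$ to $\cF_t$ is $\cG_t$-measurable, and
$\Pi_t\nabla V(z)=\Pi_t\Gamma\Psi(z)$ for $z\in S_t$.
\item Uniformly on bounded subsets of $S_T$,
\[
  V(z)=\ip{z}{\Gamma\Psi(z)}+o(1),
  \qquad
  \nabla V(z)=\Gamma\Psi(z)+\bigl(\Gamma D\Psi(z)\bigr)^*z+o(1).
\]
\item Let $\varphi$ be continuous on $\{1/\Lambda\le|s|\le\Lambda\}$. Uniformly
over tame $f,f'$,
\[
  \ip{\Gamma f}{\varphi(A)\Gamma f'}=\ip{f}{f'}\int\varphi\,d\nu+o(1).
\]
\item If $w$ is bounded and $\cG_{t-1}$-measurable, then
$\ip{w}{\Gamma f}=o(1)$ uniformly over tame $f\perp\cF_{t-1}$.
\item Let $z\in S_T$ be $\cG_T$-measurable. Given $\cG_T$, the compression of
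$\nabla^2V(z)+V(z)I$ to $S_T^\perp$ is a GOE matrix with off-diagonal variance
$\sigma^2/N$.
\end{enumerate}
Moreover, with probability tending to one,
\begin{equation}
  \norm{\nabla^jV(z)}\le C\sqrt{\log(2+\norm z)}
  \qquad\text{for all }z\in\R^N\text{ and }j=1,2,3.
  \label{eq:derivatives}
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:causal}, uses the Gaussian conditioning behind
state evolution \cite{bolthausen,ams}; see \cite{bd} for isotropic fields and
\cite{mw} for lower bounds by orthogonalization.

We also need some identities for $\Psi$. Fix $z\in S_T$, let $z_t$ be its
projection onto $S_t$, and set
\begin{equation}
\begin{gathered}
  \delta_t:=z_t-z_{t-1},\qquad
  v_t:=\sigma^2e^{-\norm{z-z_t}^2},\qquad
  \Delta_t:=v_t-v_{t-1},\\
  \psi_t:=\frac{\sqrt{v_t}}{\sigma}\Psi(z_t),\qquad
  \phi_t:=\psi_t-\psi_{t-1},\qquad
  D_t:=\frac{\sqrt{v_t}}{\sigma}D\Psi(z_t)\big|_{S_t},
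\end{gathered}
\label{eq:layers}
\end{equation}
with $v_{-1}=0$ and $\psi_{-1}=0$.

\begin{lemma}\label{lem:layers}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\phi_t\in\cF_t\ominus\cF_{t-1}$, $\norm{\phi_t}^2=\Delta_t$,
$D_t^*D_t=v_tI$ and $D_t^*\psi_t=0$.
\item Let $w\in\cL_t$ and $\beta\in S_{t-1}$. The projections of $D_tw$ and
$D_t\beta$ onto $\cF_{t-1}$ are $-\ip{\delta_t}{w}\psi_{t-1}$ and
$D_{t-1}\beta$. The vector $(D_t-D_{t-1})\beta$ has squared norm
$\Delta_t\norm\beta^2$, and it is orthogonal to $\cF_{t-1}$, $\psi_t$ and
$D_tw$.
\item If $f\in\cF_t$, then $D\Psi(z)^*f=D_t^*f-\ip{f}{\psi_t}(z-z_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection of $\Psi(z)$ onto $\cF_t$ is
$e^{-\norm{z-z_t}^2/2}\Psi(z_t)=\psi_t$. This gives the claims about $\phi_t$,
and differentiating it in $z$ gives (iii). The claims about $D_t$ in (i) follow
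by differentiating the kernel on the diagonal. Differentiating the projection of
$\Psi(z_t)$ onto $\cF_{t-1}$ gives the two projections in (ii). The rest of (ii)
follows from these and (i).
\end{proof}

Parts (i) and (ii) involve only two consecutive points. They use $z$ only
through the relations $\delta_t\perp S_{t-1}$ and
$\norm{\delta_t}^2=\log(v_t/v_{t-1})$.

\section{Residual recursion and first-order complexity}

\subsection{The method and its residual}

Fix numbers $0<v_0<\dots<v_T=\sigma^2$, and put $\Delta_0=v_0$ and
$\Delta_t=v_t-v_{t-1}$. Fix also parameters $\tau_t\ge0$ and
$\gamma_t,\eta_t,\theta_t\in\R$. Write
\[
  \mu_j(\tau):=\int\frac{\nu(ds)}{(s^2+\tau)^j},
  \qquad
  V_t:=\frac{\sqrt{v_t}}{\sigma}V,
  \qquad
  H_t:=\nabla^2V_t(z_t).
\]
Start from $z_0=E_0=b_1=0$ and $a_1=\nabla V_0(0)$. For $t=1,\dots,T$, compute
\begin{equation}
\begin{aligned}
  \delta_t&=(A^2+\tau_t)^{-1}\bigl(b_t/\mu_1(\tau_t)-\gamma_tAa_t\bigr),
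  \qquad z_t=z_{t-1}+\delta_t,\\
  u_t&=A\delta_t+a_t,
  \qquad S_t=S_{t-1}+\spn\{\delta_t,u_t\},\\
  a_{t+1}&=\Pi_t\bigl[\nabla V_t(z_t)-\nabla V_{t-1}(z_{t-1})\bigr],\\
  b_{t+1}&=-\Pi_t\Bigl[\frac{1-\eta_t}{v_t}H_tu_t
           +\frac{\theta_t}{\Delta_t}(H_t-H_{t-1})E_{t-1}\Bigr],\\
  E_t&=(1-\theta_t)E_{t-1}+\eta_tu_t,
\end{aligned}
\label{eq:method}
\end{equation}
and return $z_T$. The vector $u_t$ is the residual created at step $t$. The
first term of $b_{t+1}$ cancels the fraction $1-\eta_t$ of it, and the rest is
added to the accumulated residual $E_t$. The second term is the feedback, which
cancels the fraction $\theta_t$ of $E_{t-1}$.

Each iteration needs one product with $H_t$ and one with $H_{t-1}$. We replace
both by forward differences with step $1/N$. Since $\nabla V(z)=\nabla F(z)-Az$,
an iteration costs three evaluations of $\nabla F$.

The limits of $\norm{\delta_t}^2$, $\norm{u_t}^2$, $\norm{b_t}^2$ and
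$\norm{E_t}^2$ will be the scalars $q_t$, $U_t$, $B_t$ and $X_t$ defined by
$B_1=X_0=0$ and
\begin{align}
  q_t&=\frac{\mu_2}{\mu_1^2}B_t
       +\gamma_t^2(\mu_1-\tau_t\mu_2)\Delta_{t-1},\label{eq:q}\\
  U_t&=\frac{\mu_1-\tau_t\mu_2}{\mu_1^2}B_t
       +\Delta_{t-1}\int\Bigl(1-\frac{\gamma_ts^2}{s^2+\tau_t}\Bigr)^2\nu(ds),
       \label{eq:U}\\
  B_{t+1}&=\frac{(1-\eta_t)^2U_t}{v_t}+\frac{\theta_t^2X_{t-1}}{\Delta_t},
       \label{eq:B}\\
  X_t&=(1-\theta_t)^2X_{t-1}+\eta_t^2U_t,\label{eq:X}
\end{align}
where $\mu_j=\mu_j(\tau_t)$. The parameters are \emph{consistent} if
$q_t=\log(v_t/v_{t-1})$ for $1\le t\le T$.

\begin{proposition}\label{prop:recursion}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:V} hold and the parameters are
consistent. Then $V(z_T)=o(1)$ and
\[
  \norm{\nabla F(z_T)}^2=X_{T-1}+U_T+\Delta_T+o(1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:recursion}.

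\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:V} hold, and fix
$\epsilon\in(0,1/2)$. There is a deterministic algorithm that uses at most
$C\,\mathsf T_\sigma(\epsilon)$ gradient evaluations and returns an
$\epsilon$-stationary point with probability tending to one as $N\to\infty$.
\end{theorem}

For $\sigma<1$ we use the iteration $z_{t+1}=z_t-A^{-1}\nabla F(z_t)$. In
Example~\ref{ex:basic} this is gradient descent--ascent with unit step. For
$\sigma\ge1$ we use \eqref{eq:method}. Appendix~\ref{app:upper} gives consistent
parameters whose limiting squared residual is $O(T^{-4})$ for $\sigma=1$ and
$O(T^{-3})$ for $\sigma>1$.

The regularity condition of \cite{dyz} concerns pairs $y,w$ related by the
proximal equation $\nabla_yF(x,w)=p(w-y)$. When the gradients and $\norm{w-y}$
are small, it requires
$\norm{w-y}\le\kappa\norm{\nabla_yF(x,w)-\nabla_yF(x,y)}$. The next result shows
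that no dimension-free $\kappa$ works near the points we compute.

\begin{proposition}\label{prop:failure}
In Example~\ref{ex:basic}, let $\sigma>1/\sqrt2$, $p\ge1$ and
$\epsilon\in(0,1/2)$. With probability tending to one, there are distinct points
$(x,y)$ and $(x,w)$ within $C\sqrt\epsilon$ of the output in
Theorem~\ref{thm:upper} such that
\[
\begin{gathered}
  \nabla_yF(x,w)=p(w-y),\qquad \norm{\nabla_yF(x,w)}\le2\epsilon,\\
  \norm{\nabla_yF(x,w)-\nabla_yF(x,y)}\le C\sqrt\epsilon\,\norm{w-y}.
\end{gathered}
\]
\end{proposition}

The proof is in Appendix~\ref{app:failure}.

\subsection{Matching lower bounds}

An algorithm proceeds in rounds. In each round it selects a batch of points in
$\R^N$ and receives $F$ and $\nabla F$ at all of them. The queries and the output
may be arbitrary measurable functions of $A$, $\sigma$, the earlier answers and
a random seed. No span or Lipschitz restriction is imposed.

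\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{ass:A} and~\ref{ass:V} hold. If $\sigma\ge1$, suppose
also that Assumption~\ref{ass:gap} holds. There are $c,\epsilon_0>0$ such that
the following is true for each fixed $\epsilon\in(0,\epsilon_0)$. If an algorithm
uses at most $c\,\mathsf T_\sigma(\epsilon)$ rounds, with batch size bounded
independently of $N$, then its output is $\epsilon$-stationary with probability
tending to zero as $N\to\infty$.
\end{theorem}

The constant $c$ does not depend on the batch size. The proof is in
Appendix~\ref{app:lower}. Its main step concerns a $T$-round output whose final
layers have total squared length $r\ll1/T$. It shows that
$r\le CT^2\epsilon^2$ if $\sigma>1$, and $r\le CT^3\epsilon^2$ if $\sigma=1$.
Since $r+\epsilon^2$ changes by at most a constant factor per layer, we can cut
the output where this quantity has order at least $1/T$. The two exponents
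follow.

\begin{thebibliography}{99}\small

\bibitem{aw} J.-M. Aza\"is and M. Wschebor.
\emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{bbm} G. Ben Arous, P. Bourgade and B. McKenna.
Landscape complexity beyond invariance and the elastic manifold.
arXiv:2105.05051.

\bibitem{bd} F. Benning and L. D\"oring.
Gradient span algorithms make predictable progress in high dimension.
Preprint, 2024.

\bibitem{bc} M. Bernasconi and M. Castiglioni.
The complexity of min-max optimization with product constraints.
arXiv:2602.04665.

\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender.
Min-max optimization requires exponentially many queries. arXiv:2605.13806.

\bibitem{biane} P. Biane.
On the free convolution with a semi-circular distribution.
\emph{Indiana Univ. Math. J.} 46, 1997.

\bibitem{bolthausen} E. Bolthausen.
An iterative construction of solutions of the TAP equations for the
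Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem{dsz} C. Daskalakis, S. Skoulakis and M. Zampetakis.
The complexity of constrained min-max optimization. \emph{STOC}, 2021.

\bibitem{ddj} J. Diakonikolas, C. Daskalakis and M. I. Jordan.
Efficient methods for structured nonconvex-nonconcave min-max optimization.
\emph{AISTATS}, 2021.

\bibitem{dps} C. Domingo-Enrich, F. Pedregosa and D. Scieur.
Average-case acceleration for bilinear games and normal matrices.
\emph{ICLR}, 2021.

\bibitem{dyz} M. Dong, Y. Yao and J. Zhang.
Obtaining game-stationary points for smooth nonconvex--nonconcave minimax
problems via first-order methods. arXiv:2609.32970.

\bibitem{ams} A. El Alaoui, A. Montanari and M. Sellke.
Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49, 2021.

\bibitem{fyodorov} Y. V. Fyodorov.
Complexity of random energy landscapes, glass transition, and absolute value of
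the spectral determinant of random matrices. \emph{Phys. Rev. Lett.} 92, 2004.

\bibitem{hs} B. Huang and M. Sellke.
Tight Lipschitz hardness for optimizing mean field spin glasses.
\emph{FOCS}, 2022.

\bibitem{montanari} A. Montanari.
Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.

\bibitem{ms} A. Montanari and E. Subag.
Solving systems of random equations via first and second-order optimization
algorithms. arXiv:2306.13326.

\bibitem{ms2} A. Montanari and E. Subag.
Tight Lipschitz hardness for solving random polynomial equations.
arXiv:2611.28390.

\bibitem{mw} A. Montanari and Y. Wu.
Statistically optimal first order algorithms: a proof via orthogonalization.
Preprint, 2022.

\bibitem{nouiehed} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee and
M. Razaviyayn. Solving a class of non-convex min-max games using iterative first
order methods. \emph{NeurIPS}, 2019.

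\bibitem{sellke} M. Sellke.
Optimizing mean field spin glasses with external field.
\emph{Electron. J. Probab.} 29, 2024.

\bibitem{subag} E. Subag.
Following the ground states of full-RSB spherical spin glasses.
\emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem{yr} T. Yoon and E. K. Ryu.
Accelerated algorithms for smooth convex-concave minimax problems with
$O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.

\bibitem{zheng} T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet and J. Li.
Universal gradient descent ascent method for nonconvex-nonconcave minimax
optimization. \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:causal}}\label{app:causal}

\begin{proof}
In any fixed orthonormal coordinates on $\R^N$,
\[
  V(z)=\frac{\sigma}{\sqrt N}\,e^{-\norm z^2/2}
       \sum_\alpha\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},
\]
with independent standard normal coefficients $\xi_\alpha$. Let $e_1,e_2,\dots$
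be the chosen basis of $S_T$, and let $\Sigma_j=\spn\{e_1,\dots,e_j\}$. We expose
$V$ and $\nabla V$ on $\Sigma_0,\Sigma_1,\dots$ in turn. The vector $e_j$ is known
before stage $j$.

Knowing $V$ and $\nabla V$ on $\Sigma_j$ is the same as knowing all terms of the
series that have degree at most one in the component $w\in\Sigma_j^\perp$. By
rotation invariance and induction on $j$, the remaining coefficients are
conditionally independent standard normals, in any known orthonormal basis that
extends $e_1,\dots,e_j$. Stage $j\ge1$ exposes two kinds of monomials, with
$\alpha$ supported on the first $j$ coordinates:
\[
  z^\alpha w_i\quad\text{with }\alpha_j\ge1,
  \qquad\text{and}\qquad
  z^\alpha\quad\text{with }\alpha_j\ge2.
\]
For the first kind, let $\Gamma_\alpha\in\Sigma_j^\perp$ be $N^{-1/2}$ times the
vector of coefficients indexed by $i$. Define $\Gamma_0$ in the same way from the
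linear terms. Given the earlier stages, the vectors $\Gamma_\alpha$ of stage $j$
are independent Gaussians on $\Sigma_j^\perp$ with covariance $I/N$.

A monomial whose last variable has degree one is accounted for by exactly one
$\Gamma_\alpha$. Hence, for $z\in\Sigma_j$ and $w\perp\Sigma_j$,
\[
  V(z+w)=\ip{z+w}{\Gamma\Psi(z)}+\mathcal E(z)+O(\norm w^2).
\]
Here $\mathcal E$ collects the constant term and the monomials of the second
kind. It is $N^{-1/2}$ times a Gaussian series in boundedly many variables, so it
is $o(1)$ in $C^1$ on bounded sets. Differentiating in $w$ gives (i), and
differentiating also in $z$ gives (ii).

For single multi-indices, (iii) and (iv) follow from the conditional law of the
$\Gamma_\alpha$ and Chebyshev's inequality. They extend uniformly to tame
families because $\sum_\alpha K^{1+|\alpha|}\E\norm{\Gamma_\alpha}/\sqrt{\alpha!}$
converges uniformly in $N$. For (v), the terms of degree two in $w\in S_T^\perp$
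have not been exposed, and they contribute the stated GOE matrix. The factor
$e^{-\norm w^2/2}$ contributes $-V(z)I$.

Finally, consider the process $\nabla^jV(z)[w_1,\dots,w_j]$, indexed by
$\norm z\le2^i$ and unit vectors $w_1,\dots,w_j$. Its index set has dimension at
most $4N$. Its standard deviation and its $L^2$-Lipschitz constant are at most
$C/\sqrt N$. By Dudley's bound and the Borell--TIS inequality, its supremum
exceeds $C\sqrt i$ with probability at most $e^{-iN}$. Summing over $i\ge1$
proves \eqref{eq:derivatives}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:recursion}}\label{app:recursion}

\begin{proof}
The chain in \eqref{eq:method} is adapted. Define $\psi_t,\phi_t,D_t$ by
\eqref{eq:layers}, using the iterates $z_t$ and the prescribed numbers $v_t$. Put
$f_0=0$ and, for $t\ge1$,
\[
  c_t:=-(1-\eta_t)u_t,\qquad
  \beta_t:=-\theta_tE_{t-1},\qquad
  f_t:=\frac{D_tc_t}{v_t}+\frac{(D_t-D_{t-1})\beta_t}{\Delta_t}.
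\]
All equalities and orthogonality relations in this proof hold up to $o(1)$. We
show by induction on $t$ that
\begin{equation}
  a_t=\Gamma\phi_{t-1},\qquad b_t=\Gamma f_{t-1},
  \label{eq:induction}
\end{equation}
where $\phi_{t-1}$ and $f_{t-1}$ are orthogonal elements of
$\cF_{t-1}\ominus\cF_{t-2}$ with squared norms $\Delta_{t-1}$ and $B_t$. For
$t=1$ this is Lemma~\ref{lem:causal}(i).

Assume the claim at $t$. Apply Lemma~\ref{lem:causal}(iv) to vectors
$\varphi(A)w$ with $w\in S_{t-1}$. It shows that $\delta_t$ and $u_t$ are
orthogonal to $S_{t-1}$. Lemma~\ref{lem:causal}(iii) gives
$\norm{\delta_t}^2=q_t$ and $\norm{u_t}^2=U_t$. Since $E_{t-1}\in S_{t-1}$, we
also get $\norm{E_t}^2=X_t$.

In $\delta_t$, the vector $b_t$ is multiplied by an even function of $A$ with
$\nu$-mean one, and $a_t$ by an odd function. In $u_t$ the parities are reversed.
Since $\nu$ is symmetric and $\phi_{t-1}\perp f_{t-1}$, it follows that
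\begin{equation}
  \ip{\delta_t}{u_t}=0,
  \qquad
  \ip{\Gamma f}{\delta_t}=\ip{f}{f_{t-1}}\quad\text{for tame }f.
  \label{eq:parity}
\end{equation}

By consistency, parts (i) and (ii) of Lemma~\ref{lem:layers} apply to $z_{t-1}$
and $z_t$. Together with $c_t\perp\delta_t$, they give
\begin{equation}
  f_t\perp\cF_{t-1},\qquad
  \ip{f_t}{\psi_t}=0,\qquad
  \norm{f_t}^2=B_{t+1},\qquad
  D_t^*f_t=c_t+\beta_t.
  \label{eq:ft}
\end{equation}
Every query made in iteration $t$ lies in $S_t$. Lemma~\ref{lem:causal}(i)
therefore gives $a_{t+1}=\Pi_t\Gamma\phi_t$ and $b_{t+1}=\Pi_t\Gamma f_t$. The
forward differences cause only an $o(1)$ error, since the difference quotients
of $\Psi$ are tame and converge. By Lemma~\ref{lem:causal}(iv), $\Pi_t$ can be
dropped. This completes the induction.

Now apply Lemma~\ref{lem:causal}(ii) at $z_T$. We have
$\Gamma\Psi(z_T)=\sum_{t=1}^{T+1}a_t$. By \eqref{eq:parity}, \eqref{eq:ft} and
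Lemma~\ref{lem:layers}(iii),
\[
  V(z_T)=\sum_{t=1}^{T-1}\ip{f_t}{\psi_t}=0,
  \qquad
  \bigl(\Gamma D\Psi(z_T)\bigr)^*z_T=\sum_{t=1}^{T-1}(c_t+\beta_t).
\]
Since $u_t+c_t+\beta_t=E_t-E_{t-1}$, we obtain
$\nabla F(z_T)=E_{T-1}+u_T+a_{T+1}$. These three vectors are orthogonal, with
squared norms $X_{T-1}$, $U_T$ and $\Delta_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsubsection{The case $\sigma<1$}

Let $z_0=0$, $z_{t+1}=-A^{-1}\nabla V(z_t)$ and $S_t=\spn\{z_1,\dots,z_t\}$.
Suppose that $z_t=-A^{-1}\Gamma\Psi(z_{t-1})+o(1)$, which holds for $t=1$. Since
$\int s^{-1}d\nu=0$, Lemma~\ref{lem:causal}(iii) gives $\ip{z_t}{\Gamma f}=o(1)$
for tame $f$. Hence $V(z_t)=o(1)$ and $\nabla V(z_t)=\Gamma\Psi(z_t)+o(1)$, and
the same formula holds for $z_{t+1}$.

Since $\int s^{-2}d\nu=1$, it follows that $\norm{z_t-z_{t-1}}^2=d_t+o(1)$, where
\[
  d_1=\sigma^2,\qquad d_{t+1}=2\sigma^2\bigl(1-e^{-d_t/2}\bigr)\le\sigma^2d_t.
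\]
As $\nabla F(z_t)=A(z_t-z_{t+1})$, the residual at $z_t$ is at most
$\Lambda\sigma^{t+1}+o(1)$.

\subsubsection{The initial phase for $\sigma\ge1$}

Both remaining schedules begin with $v_0=e^{-1}$ and
\begin{equation}
  v_t=e^{v_{t-1}-1},\qquad \tau_t=\theta_t=0,\qquad \gamma_t=\eta_t=1.
  \label{eq:initial}
\end{equation}
Then $B_t=U_t=X_t=0$ and $q_t=\Delta_{t-1}=\log(v_t/v_{t-1})$, so these steps are
consistent. The sequence $v_t$ increases to $1$, and
$(1-v_t)^{-1}-(1-v_{t-1})^{-1}\to1/2$. Hence
\begin{equation}
  1-v_t\sim2/t,\qquad \Delta_t\sim2/t^2.
  \label{eq:asymptotics}
\end{equation}

We will use one more observation. If $\tau_t=0$, then any prescribed value
$q_t\ge\mu_2(0)B_t$ is attained in \eqref{eq:q} by some $\gamma_t\ge0$, and then
\begin{equation}
  U_t=B_t+\Bigl(\sqrt{\Delta_{t-1}}-\sqrt{q_t-\mu_2(0)B_t}\Bigr)^2.
  \label{eq:tauzero}
\end{equation}
Below we prescribe $q_t$, set $v_t=v_{t-1}e^{q_t}$, and choose the other
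parameters so that \eqref{eq:q} holds.

\subsubsection{The case $\sigma=1$}

Use \eqref{eq:initial} for $t\le n$. Put $r=-\log v_n$,
$J=\lceil5r/\Delta_n\rceil$ and $T=n+J$. For $n<t\le T$, write $j=T+1-t$ and set
\[
  q_t=Qj^4,\qquad \tau_t=\theta_t=0,\qquad \eta_t=\min\{1,K/j\},
  \qquad\text{where }Q=r\Big/\sum_{i=1}^Ji^4.
\]
Here $K$ is a large integer constant. Then $v_T=1$. By \eqref{eq:asymptotics},
$J\asymp n$ and $Q\asymp n^{-6}$. The choice of $J$ gives
$q_{n+1}=\Delta_n(1+O(1/n))$. Thus, throughout this phase,
\[
  \Delta_{t-1}=q_t\bigl(1+O(1/j)\bigr),\qquad 1/v_t=1+O(1/j).
\]

We claim that $B_t\le Qj^3$, and that $B_t=0$ if $j<K$. This holds at $t=n+1$,
where $B_t=0$. Suppose it holds at $t$. If $K\ge\mu_2(0)$, then
$\mu_2(0)B_t\le q_t$, so $\gamma_t$ can be chosen. Equation~\eqref{eq:tauzero}
gives $U_t\le Qj^3(1+C/j)$, with $C$ independent of $K$. If $j\le K$, then
$B_{t+1}=0$. Otherwise, for $K$ large enough,
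\[
  B_{t+1}\le(1-K/j)^2(1+C/j)\,Qj^3\le Q(j-1)^3.
\]
This proves the claim. Consequently,
\[
  X_{T-1}+U_T+\Delta_T\le CK^2Q\sum_{j=1}^Jj+CQ\le CT^{-4}.
\]
By Proposition~\ref{prop:recursion}, $T=O(\epsilon^{-1/2})$ suffices.

\subsubsection{The case $\sigma>1$}

Let $n$ be a large constant and $T\ge8n$. In this subsection, $c$, $C$ and the
implied constants do not depend on $n$ or $T$.

\paragraph{Step 1: The schedule.}
Use \eqref{eq:initial} for $t<n$. Choose $q_n$ so that $v_n=1+n^{-1/2}$, and set
\[
  q_t=Q\Bigl(\frac1t-\frac1{T+n}\Bigr)^2\qquad(n<t\le T),
\]
with $Q$ determined by $v_T=\sigma^2$. Then $Q\asymp n$. Set $\theta_t=4/t$ for
$2n<t\le T/2$, and $\theta_t=0$ otherwise.

Take $\tau_n=\tau_{n+1}=0$ and $\eta_n=1$. Then $B_n=B_{n+1}=0$, and
\eqref{eq:tauzero} applies at both steps. Since $q_n\asymp\Delta_n\asymp
n^{-1/2}$ and $q_{n+1}\asymp n^{-1}$, it gives $U_n\asymp U_{n+1}\asymp
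n^{-1/2}$.

For $t\ge n+2$, take $\gamma_t=1$ and define $\tau_t$ by
$\mu_1(\tau_t)=1/v_{t-1}$. The solution $\tau$ of $\mu_1(\tau)=1/v$ is Lipschitz
in $v\in[1,\sigma^2]$ and is at least $c(v-1)$. Hence $\tau_t\ge cn^{-1/2}$ for
all $t\ge n+2$, and $\tau_t\ge c$ for $t\ge2n$. Let $B_t$ be the value required
by \eqref{eq:q}. It remains to choose $\eta_t$ for $t>n$ so that \eqref{eq:B}
produces these values.

\paragraph{Step 2: The residual added in one step.}
Put $\kappa_t=1/t+1/(T+n-t)$. Direct calculation gives, for $t\ge n+2$,
\[
  \kappa_t\le2/n,\qquad q_t\le C\kappa_t,\qquad
  q_{t-1}=q_t\bigl(1+O(\kappa_t)\bigr),\qquad q_t\kappa_t^2=Q/t^4.
\]
Thus $\Delta_{t-1}=v_{t-1}q_t(1+O(\kappa_t))$. Substitute this and
$\mu_1=1/v_{t-1}$ into \eqref{eq:q} and \eqref{eq:U}. We obtain
$v_{t-1}B_t=q_t(\tau_t+O(\kappa_t))$, and then
\begin{equation}
  U_t=q_t\bigl(\tau_t+O(\kappa_t)\bigr),\qquad
  v_tB_{t+1}=q_t\bigl(\tau_t+O(\kappa_t)\bigr).
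  \label{eq:balance}
\end{equation}
All these quantities are positive for large $n$.

Let $Y_t:=\theta_t^2X_{t-1}/(q_t\Delta_t)$. Whenever $q_tY_t\le B_{t+1}$, we
satisfy \eqref{eq:B} by choosing
\[
  1-\eta_t=\sqrt{v_t(B_{t+1}-q_tY_t)/U_t}.
\]
For $n+2\le t<T$, \eqref{eq:balance} then gives
\begin{equation}
  \eta_t^2U_t
  =\Bigl(\sqrt{U_t}-\sqrt{v_t(B_{t+1}-q_tY_t)}\Bigr)^2
  \le\frac{C}{\tau_t}\Bigl(\frac{n}{t^4}+q_tY_t^2\Bigr).
  \label{eq:injection}
\end{equation}
At $t=n+1$ we have
$\eta_t^2U_t\le U_{n+1}+v_{n+1}B_{n+2}\le Cn^{-1/2}$.

\paragraph{Step 3: The accumulated residual.}
For $t\le2n$ we have $Y_t=0$. The bounds above give $X_{2n}\le Cn^{-1/2}$. We
claim that
\begin{equation}
  X_t\le n^{-1/4}(n/t)^3\qquad(2n\le t\le T/2).
  \label{eq:decay}
\end{equation}
This holds at $t=2n$ for large $n$. Suppose it holds at $t-1$. In this range
$q_t\asymp\Delta_t\asymp n/t^2$, so $Y_t\le Cn^{-1/4}(n/t)$. Since $\tau_t\ge c$,
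the requirement $q_tY_t\le B_{t+1}$ holds for large $n$. Using \eqref{eq:X},
\eqref{eq:injection} and $1-4/t\le(1-1/t)^3$, we get
\[
  X_t\le n^{-1/4}\Bigl(\frac nt\Bigr)^3
  \Bigl(1-\frac4t+\frac{Cn^{-7/4}+Cn^{-1/4}}{t}\Bigr).
\]
This proves \eqref{eq:decay} for large $n$.

For $t>T/2$ we again have $Y_t=0$, and \eqref{eq:injection} adds at most $Cn/T^3$
in total. Finally, $U_T+\Delta_T\le Cq_T\le Cn^3/T^4$. Therefore
\[
  X_{T-1}+U_T+\Delta_T\le Cn^3T^{-3}.
\]
Since $n$ is a constant, Proposition~\ref{prop:recursion} shows that
$T=O(\epsilon^{-2/3})$ suffices. \qed

\subsection{Proof of Proposition~\ref{prop:failure}}\label{app:failure}

\begin{proof}
Let $(\hat x,\hat y)$ be the output. In each of the three cases its norm is at
most $C+o(1)$, and $V(\hat x,\hat y)=o(1)$. By Lemma~\ref{lem:causal}(v),
interlacing and Wigner's theorem, the spectral distribution of
$\nabla^2_{yy}F(\hat x,\hat y)$ converges to the semicircle law with center $-1$
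and radius $\sqrt2\sigma>1$. So this matrix has an eigenvalue in
$(-\epsilon,\epsilon)$ with probability tending to one.

A smooth Gaussian field from $\R^m$ to $\R^m$ with nondegenerate one-point
distributions almost surely has no degenerate zero \cite[Chapter~6]{aw}. Hence,
almost surely, all critical points of $F(x,\cdot)$ are nondegenerate for every
rational $x$. Choose a rational $x$ so close to $\hat x$ that the eigenvalue
bound persists and $\norm{\nabla_yF(x,\hat y)}\le2\epsilon$. Write
$G=\nabla_yF(x,\cdot)$, and let $w^*$ minimize
$\norm{G(w)}+\sqrt\epsilon\,\norm{w-\hat y}$. Then $\norm{G(w^*)}\le2\epsilon$ and
$\norm{w^*-\hat y}\le2\sqrt\epsilon$.

We claim that some $w$ at or near $w^*$ satisfies
\[
  0<\norm{G(w)}\le2\epsilon,\qquad
  \norm{DG(w)G(w)}\le C\sqrt\epsilon\,\norm{G(w)}.
\]
If $G(w^*)\ne0$, optimality gives this for $w=w^*$. Otherwise, by
\eqref{eq:derivatives}, $DG(w^*)$ has an eigenvalue of modulus at most
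$C\sqrt\epsilon$, and this eigenvalue is nonzero. A sufficiently short step from
$w^*$ along its eigenvector gives the required $w$. Now set $y=w-G(w)/p$ and
apply Taylor's theorem with \eqref{eq:derivatives}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first choose a complex spectral parameter.

\begin{lemma}\label{lem:omega}
Let $\sigma\ge1$, and suppose Assumptions~\ref{ass:A} and~\ref{ass:gap} hold. For
each $\lambda\in[-2\sigma,2\sigma]$ there is $\omega\in\mathbb C$ such that, with
$g:=\int(\omega-s)^{-1}\nu(ds)$,
\begin{equation}
  \omega+\sigma^2g=\lambda,\qquad
  \sigma^2\int\frac{\nu(ds)}{|\omega-s|^2}=1,\qquad
  |g|\le C|\im g|.
  \label{eq:omega}
\end{equation}
These values of $\omega$ lie in a compact set disjoint from
$\{s\in\R:1/\Lambda\le|s|\le\Lambda\}$. If $\sigma>1$, then $|\im g|\ge c$. If
$\sigma=1$, then $|\im g|\ge c|\lambda|^{1/3}$, and $\omega=g=0$ at $\lambda=0$.
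\end{lemma}

\begin{proof}
For $\xi\in\R$, put
\[
  \iota(\xi):=\inf\Bigl\{\iota\ge0:
  \sigma^2\int\frac{\nu(ds)}{(\xi-s)^2+\iota^2}\le1\Bigr\},
  \qquad \omega=\xi+i\,\iota(\xi).
\]
Biane \cite{biane} proved that $\iota$ is continuous and that
$\xi\mapsto\omega+\sigma^2g$ is a homeomorphism of $\R$. Take the preimage $\xi$
of $\lambda$. By symmetry, $\lambda=0$ corresponds to $\xi=0$.

Suppose that $\iota(\xi)=0$. If $\xi$ were outside the convex hull of
$\operatorname{supp}\nu$, Jensen's inequality would give
$|\lambda|>|\xi|+\sigma^2/|\xi|\ge2\sigma$, which is excluded. Inside the convex
hull, Assumption~\ref{ass:gap} and the normalization force $\xi=0$ and
$\sigma=1$. Thus $\im\omega>0$ unless $(\sigma,\lambda)=(1,0)$, and the second
identity in \eqref{eq:omega} holds in every case. Since
$\sigma^2\im g=-\im\omega$, compactness proves the remaining claims, except for
$\sigma=1$ and $\lambda$ near zero.

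In that case $\omega$ is near zero. With $\mu_2=\mu_2(0)$, Taylor expansion gives
\[
  g=-\omega-\mu_2\omega^3+O(|\omega|^5),\qquad
  1=\int\frac{\nu(ds)}{|\omega-s|^2}=1+\mu_2(3\xi^2-\iota^2)+O(|\omega|^4).
\]
Hence $|g|\asymp|\omega|\asymp\iota\asymp|\lambda|^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an algorithm with $T-1$ rounds whose success probability does not tend
to zero. Regard its output $z$ as the query of round $T$. We prove that
$T\ge c\,\mathsf T_\sigma(\epsilon)$ in five steps.

\paragraph{Step 1: The equation in each layer.}
Fix an integer $k$. Round the eigenvalues of $A$ to obtain a matrix $A'$ with
$\norm{A-A'}\le1/k$ and $O(k)$ distinct eigenvalues. For $0\le t<T$, let
$S_{t+1}$ be the smallest $A'$-invariant subspace that contains $S_t$, the
queries of round $t+1$, and all $\Gamma_\alpha$ with $|\alpha|\le k$ and $\alpha$
supported on $S_t$. This chain is adapted, and its dimension is bounded
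independently of $N$. Put $\cL_{T+1}=S_T^\perp$.

We work on the event that $\norm{\nabla F(z)}\le\epsilon$ and
\eqref{eq:derivatives} holds. There
$\norm z/\Lambda\le\epsilon+C\sqrt{\log(2+\norm z)}$, so $\norm z\le C$. From now
on we omit additive errors that tend to zero in probability as $N\to\infty$ and
then $k\to\infty$. This is harmless because $T$ and $\epsilon$ are fixed, and no
constant below depends on $k$, $N$, $T$, $\epsilon$ or the batch size.

The parts of $\Psi(z)$ and $D\Psi(z)$ of degree above $k$ tend to zero in norm as
$k\to\infty$. This holds uniformly in $\norm z\le C$ and in $\dim S_T$. By
Lemma~\ref{lem:causal}(iii), we may therefore set $\Gamma_\alpha=0$ for
$|\alpha|>k$. Let $\Gamma^{(t)}$ be the resulting operator restricted to
$\cF_t\ominus\cF_{t-1}$. By the definition of the chain and
Lemma~\ref{lem:causal}(iv), its range lies in $\cL_{t+1}$. On sequences of degree
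at most $k$, Lemma~\ref{lem:causal}(iii) gives
\begin{equation}
  (\Gamma^{(t)})^*\varphi(A)\Gamma^{(t)}=\Bigl(\int\varphi\,d\nu\Bigr)I,
  \label{eq:isometry}
\end{equation}
uniformly over compact families of continuous functions $\varphi$.

Use the notation \eqref{eq:layers}, with $\delta_{T+1}=0$. Put
$q_t=\norm{\delta_t}^2$ and $r_t=\sum_{j>t}q_j$. For $0\le t\le T$, define
\[
  a_{t+1}:=\Gamma^{(t)}\phi_t,\qquad
  f_t:=(\Gamma^{(t)})^*\delta_{t+1},\qquad
  h_t:=\ip{f_t}{\phi_t}=\ip{f_t}{\psi_t}.
\]
Then $\norm{a_{t+1}}^2=\Delta_t$ and $\norm{f_t}^2\le q_{t+1}$. For $t\ge1$,
write $D_t^*f_t=c_t+\beta_t$ with $c_t\in\cL_t$ and $\beta_t\in S_{t-1}$, and put
$c_{T+1}=0$. Let $\lambda_t=\sum_{j<t}h_j$. By Lemmas~\ref{lem:causal}(ii)
and~\ref{lem:layers}(iii), the component of $\nabla F(z)$ in $\cL_t$ is
\begin{equation}
  \varepsilon_t=(A-\lambda_t)\delta_t+a_t+c_t+P_{\cL_t}\sum_{j>t}\beta_j
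  \qquad(1\le t\le T+1),
  \label{eq:layer-equation}
\end{equation}
where $P_{\cL_t}$ is the projection onto $\cL_t$. By assumption,
$\sum_t\norm{\varepsilon_t}^2\le\epsilon^2$.

Next, project $f_t$ and $\phi_t$ onto $D_t\cL_t$. By Lemma~\ref{lem:layers}, for
$t\ge1$,
\begin{equation}
  f_t=\frac{D_tc_t}{v_t}+f_t^\perp,\qquad
  \phi_t=\frac{v_{t-1}D_t\delta_t}{v_t}+\phi_t^\perp,
  \label{eq:split}
\end{equation}
with $f_t^\perp$ and $\phi_t^\perp$ orthogonal to $D_t\cL_t$. The same lemma
gives $\ip{\beta_t}{\beta}=\ip{f_t^\perp}{(D_t-D_{t-1})\beta}$ for
$\beta\in S_{t-1}$. Therefore
\begin{equation}
  \norm{\beta_t}\le\sqrt{\Delta_t}\,\norm{f_t^\perp},\qquad
  \norm{\phi_t^\perp}^2=v_t\bigl(1-e^{-q_t}-q_te^{-2q_t}\bigr)\le2\sigma^2q_t^2.
  \label{eq:remainders}
\end{equation}

\paragraph{Step 2: Two preliminary bounds.}
Put $s_t=\sqrt{v_t}$. Then $q_{t+1}\le2(s_{t+1}-s_t)/s_t$ and
$\Delta_t\le2s_t(s_t-s_{t-1})$. For $t<T$, the arithmetic--geometric mean
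inequality gives
\[
  |h_t|\le\sqrt{q_{t+1}\Delta_t}\le s_{t+1}-s_{t-1},
\]
and $h_T=0$. Summing over $t$ yields
\begin{equation}
  |\lambda_t|\le2\sigma\qquad\text{for all }t.
  \label{eq:shift}
\end{equation}

Now use \eqref{eq:layer-equation} in layer $t+1$. We have
$\norm{c_{t+1}}\le\sigma\sqrt{r_t}$, and Cauchy--Schwarz gives
$\sum_{j>t+1}\norm{\beta_j}\le\sigma\sqrt{r_t}$. Hence
$\sqrt{\Delta_t}\le\epsilon+C\sqrt{r_t}$. Since $\norm z\le C$, we also have
$\Delta_0\ge c$, and $\Delta_t\ge v_{t-1}q_t\ge cq_t$ for $t\ge1$. For small
$\epsilon$, it follows that
\begin{equation}
  r_0\ge c,\qquad r_{t-1}+\epsilon^2\le C(r_t+\epsilon^2)\quad(1\le t\le T).
  \label{eq:nojump}
\end{equation}
As $r_T=0$, this gives $T\ge c\log(1/\epsilon)$ and settles the case $\sigma<1$.

Assume from now on that $\sigma\ge1$. Let $\vartheta>0$ be a small constant,
let $t_*$ be the first index with $r_{t_*-1}\le\vartheta/T$, and put
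$r=r_{t_*-1}$. By \eqref{eq:nojump}, $t_*\ge2$ and
\begin{equation}
  r\le\vartheta/T\le C(r+\epsilon^2).
  \label{eq:scale}
\end{equation}
If $t_*=T+1$, then $r=0$ and $T\ge c\vartheta\epsilon^{-2}$, which is more than
we need. So assume $t_*\le T$.

\paragraph{Step 3: The amplitude inequality.}
Let $\lambda\in[-2\sigma,2\sigma]$, to be chosen later, and take $\omega$ and $g$
from Lemma~\ref{lem:omega}. Complexify all spaces, and define
\begin{align*}
  \zeta_t&:=c_t-gv_{t-1}\delta_t,\\
  \rho_t&:=(\lambda-\lambda_t)\delta_t-g(\sigma^2-v_{t-1})\delta_t
           -\varepsilon_t+P_{\cL_t}\sum_{j>t}\beta_j.
\end{align*}
Since $\omega+\sigma^2g=\lambda$, equation~\eqref{eq:layer-equation} becomes
\begin{equation}
  (\omega-A)\delta_t-a_t=\zeta_t+\rho_t.
  \label{eq:rewritten}
\end{equation}
Apply $(\Gamma^{(t)})^*(\omega-A)^{-1}$ to this identity in layer $t+1$. By
\eqref{eq:isometry} and \eqref{eq:omega}, this operator has norm $1/\sigma$, and
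it maps the left side to $f_t-g\phi_t$. Put
$\ell_t=\norm{f_t^\perp-g\phi_t^\perp}$. By \eqref{eq:split},
$\norm{f_t-g\phi_t}^2=\norm{\zeta_t}^2/v_t+\ell_t^2$. As $v_t\le\sigma^2$ and
$\sigma\ge1$, we obtain
\begin{equation}
  \norm{\zeta_t}^2+\ell_t^2
  \le\sigma^2\norm{f_t-g\phi_t}^2
  \le\norm{\zeta_{t+1}+\rho_{t+1}}^2.
  \label{eq:amplitude}
\end{equation}

Set
\[
  Z:=\max_{t\ge t_*}\norm{\zeta_t}^2,\qquad
  L:=\sum_{t=t_*}^T\ell_t^2,\qquad
  R:=\sum_{t=t_*+1}^{T+1}\norm{\rho_t}^2.
\]
Since $\zeta_{T+1}=0$, \eqref{eq:amplitude} gives
$\sqrt Z\le\sum_{t>t_*}\norm{\rho_t}\le\sqrt{TR}$. Telescoping then gives
\begin{equation}
  Z\le TR,\qquad
  L\le\sum_{t=t_*}^T\bigl(\norm{\zeta_{t+1}+\rho_{t+1}}^2-\norm{\zeta_t}^2\bigr)
  \le3TR.
  \label{eq:ZL}
\end{equation}

\paragraph{Step 4: Absorbing the nonlinear terms.}
In this step all sums run over $t\ge t_*$, and constants do not depend on
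$\vartheta$. We have $\sigma^2-v_{t-1}\le Cr$ and $\sum\Delta_t\le Cr$. The
imaginary part of $\zeta_t$ is $-(\im g)v_{t-1}\delta_t$, and $|g|\le C|\im g|$.
Hence
\begin{equation}
  \norm{c_t}^2+|g|^2q_t\le CZ.
  \label{eq:control}
\end{equation}
Together with \eqref{eq:split} and \eqref{eq:remainders}, this gives
\[
  \sum\norm{f_t^\perp}^2\le C(L+Z),\qquad
  \sum\norm{f_t}^2\le C(L+TZ).
\]
Put $\lambda_*=\lambda_{T+1}$. By Cauchy--Schwarz,
\[
  \Bigl(\sum\norm{\beta_t}\Bigr)^2\le Cr(L+Z),\qquad
  \max_{t\ge t_*}(\lambda_*-\lambda_t)^2
  \le\Bigl(\sum|h_t|\Bigr)^2\le Cr(L+TZ).
\]
Also, $\sum|g|^2(\sigma^2-v_{t-1})^2q_t\le Cr^2TZ$ by \eqref{eq:control}. For
$t>t_*$, the last terms of the $\rho_t$ are projections of the single vector
$\sum_{j>t_*}\beta_j$ onto orthogonal layers. Combining these bounds with
\eqref{eq:ZL} and $rT\le\vartheta$, we get
\begin{align*}
  R&\le C\bigl[\epsilon^2+(\lambda-\lambda_*)^2r+r(L+Z)+r^2(L+TZ)\bigr]\\
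   &\le C\bigl[\epsilon^2+(\lambda-\lambda_*)^2r\bigr]+C\vartheta R.
\end{align*}
For small $\vartheta$, therefore,
\begin{equation}
  R\le C\bigl[\epsilon^2+(\lambda-\lambda_*)^2r\bigr].
  \label{eq:R}
\end{equation}

\paragraph{Step 5: The exponents.}
By \eqref{eq:shift}, we may take $\lambda=\lambda_*$. Summing \eqref{eq:control}
over $t\ge t_*$ and using \eqref{eq:ZL} and \eqref{eq:R} gives
\begin{equation}
  |g|^2r\le CT^2\epsilon^2.
  \label{eq:bulk}
\end{equation}
If $\sigma>1$, then $|g|\ge c$. Now \eqref{eq:scale} gives
$\vartheta/T\le CT^2\epsilon^2$, so $T\ge c\epsilon^{-2/3}$.

Let $\sigma=1$. By \eqref{eq:scale}, it suffices to prove
$r\le C_\vartheta T^3\epsilon^2$ for a constant $C_\vartheta$ that may depend on
$\vartheta$. If $|\lambda_*|\ge\vartheta T^{-3/2}$, then
Lemma~\ref{lem:omega} gives $|g|^2\ge c\vartheta^{2/3}/T$, and the claim follows
from \eqref{eq:bulk}.

If $|\lambda_*|<\vartheta T^{-3/2}$, take instead $\lambda=\omega=g=0$. Fix
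$t_*\le t\le T$ and put $\Xi=A^{-1}\Gamma^{(t)}$. By \eqref{eq:isometry}, $\Xi$
is an isometry on sequences of degree at most $k$. By the symmetry of $\nu$,
$\Xi^*\Gamma^{(t)}=\Xi^*A^{-1}\Xi=0$. Equation~\eqref{eq:rewritten} gives
$\Xi^*(\zeta_{t+1}+\rho_{t+1})=-f_t$. So the vector
$w_t:=\zeta_{t+1}+\rho_{t+1}+\Xi f_t$ satisfies
\[
  \norm{w_t}^2=\norm{\zeta_{t+1}+\rho_{t+1}}^2-\norm{f_t}^2
  \le\norm{\zeta_{t+1}+\rho_{t+1}}^2-\norm{\zeta_t}^2.
\]
By \eqref{eq:ZL}, $\sum_{t\ge t_*}\norm{w_t}^2\le3TR$. Solving
\eqref{eq:rewritten} for $\delta_{t+1}$ gives
\[
  \delta_{t+1}=-\Xi\phi_t+A^{-1}\Xi f_t-A^{-1}w_t.
\]
Applying $\Xi^*$ yields $\sqrt{\Delta_t}\le\sqrt{q_{t+1}}+\Lambda\norm{w_t}$. On
the other hand, $\Delta_t\ge e^{-r}q_t$. Iterate backward from $q_{T+1}=0$, using
$rT\le1$, to get
\[
  q_t\le C\Bigl(\sum_{j\ge t_*}\norm{w_j}\Bigr)^2\le CT^2R.
\]
Summing over $t$ and applying \eqref{eq:R},
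\[
  r\le CT^3R\le CT^3\epsilon^2+C\vartheta^2r.
\]
For small $\vartheta$ this gives $r\le CT^3\epsilon^2$. Hence
$T\ge c\epsilon^{-1/2}$, which completes the proof.
\end{proof}

\end{document}
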